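# Convexification and Decomposition near Arbitrary Local Minima of Analytic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas showed that a proximal term makes a nonconvex problem accessible to dual decomposition near a local minimum satisfying linear independence, strict complementarity, and second-order sufficiency. We modify his procedure so that, for analytic data, none of these hypotheses is needed. The proximal term is added to the constraints as well as to the cost, and the constraints are relaxed by a level that decreases according to a problem-independent rule. For a small proximal parameter, the subproblems are strongly convex, inherit separability, and have no duality gap. Started close enough to any local minimum, with a small enough initial level, the iterates converge to a nearby local minimum of the same cost, and the excess cost and constraint violation are at most $O(1/k)$. The minimum need not be isolated or have Lagrange multipliers. The same holds for $C^N$ data under a growth condition of order $N$. For $N=2$, which is implied by Bertsekas' hypotheses, suitably chosen levels give R-linear convergence.

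**Key Words.** Convexification, dual decomposition, proximal methods, degenerate constraints, Łojasiewicz inequality.

## 1. Introduction

We study the problem

$$\text{minimize } f(x),\qquad \text{subject to } x\in X,\ h(x)=0,\ g(x)\le 0, \tag{1}$$

where $f:R^n\to R$, $h:R^n\to R^m$, $g:R^n\to R^r$, and $X$ is a polyhedron. We call it *separable* if $f,h,g$ are sums of functions of single coordinates and $X$ is a product of intervals. The Lagrangian can then be minimized one coordinate at a time. Without convexity, however, a duality gap usually prevents one from exploiting this.

Bertsekas (Ref. 1) proposed to solve a sequence of problems

$$\text{minimize } f(x)+(1/2c)|x-y_k|^2,\qquad \text{subject to the constraints of (1)}, \tag{2}$$

and to use the solution $x_k$ to update the center:

$$y_{k+1}=y_k+(\alpha_k/c)(x_k-y_k),\qquad \delta c\le\alpha_k\le(2-\delta)c. \tag{3}$$

Here $c>0$ and $\delta\in(0,1]$. He considered a local minimum $x^*$ with linearly independent active gradients, strict complementarity, and second-order sufficiency. Near such a point, (2) has no duality gap for small $c$. His Propositions 2.1 and 2.2 show that (3) converges linearly, from a region that depends on $c$ and is arbitrarily large when $c$ is large. They also treat a Newton iteration. The hypotheses keep the multipliers of (2) bounded, so that one value of $c$ can outweigh the negative curvature of the Lagrangian. When they fail, (2) may have a duality gap for every $c$, even at $y_k=x^*$ (Example 4.1).

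Later work has relaxed these hypotheses in several ways. Local proximal and decoupling methods have been analyzed under strong regularity or variational convexity (Refs. 2, 3). The method of multipliers needs no constraint qualification when second-order sufficiency holds (Ref. 4), and Anitescu (Ref. 5) obtains linear convergence from quadratic growth and a nonempty multiplier set. For analytic data, Refs. 6 and 7 give convergence of (3) with $\alpha_k=c$ if each nonconvex problem (2) is solved globally, but they do not address the duality gap. Methods with convex subproblems have been studied in the same spirit under a constraint qualification (Ref. 8; see Ref. 9 for recent results on convergence to Kuhn–Tucker points). For semialgebraic inequalities, relaxation by a small fixed amount restores such a qualification, and one obtains convergence for the relaxed problem (Ref. 10).

Our aim is a convexification that works near *every* local minimum of an analytic problem. Write the constraints $h=0$, $g\le0$ as $F_j\le0$, $j=1,\dots,s$, where the $F_j$ are the components of $h$, $-h$, and $g$. We replace (2) by

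$$\begin{aligned}&\text{minimize } f(x)+(1/2c)|x-y_k|^2,\\ &\text{subject to } x\in U,\quad F_j(x)+(1/2c)|x-y_k|^2\le\epsilon_k,\quad j=1,\dots,s,\end{aligned} \tag{4}$$

where $U$ is the part of $X$ in a box around $x^*$ and $\epsilon_k>0$ is a *level*. The convexifying term in the Lagrangian now grows with the multipliers, so they need not be bounded. The level cannot be zero, since an equality constraint would then force $x=y_k$. We reduce it by the rule

$$\epsilon_{k+1}=\epsilon_k-\max\big\{\min\{1,c\}\,\epsilon_k^2\log^4(1/\epsilon_k),\ (\delta/4c)|x_k-y_k|^2\big\}. \tag{5}$$

Our main result is Proposition 2.3. *If the data are analytic, $x^*$ is any local minimum, $\epsilon_0$ is small, and $y_0$ is close enough to $x^*$, then the method (3)–(5) converges to a nearby local minimum of the same cost, with excess cost and constraint violation at most $O(1/k)$.* For small $c$, every subproblem is strongly convex and can be solved through its dual. The result also holds for $C^N$ data under a growth condition of order $N$.

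Subproblems of the form (4) are not new. They originate in Refs. 11 and 12, and Jia and Grimmer (Ref. 13) use them to find approximate Fritz John points without a constraint qualification. This says nothing about optimality in the presence of an equality constraint, because every feasible point is then a Fritz John point of the system $F_j\le0$. Closest to us is the work of Fatkhullin, He, Lan, and Wolf (Ref. 14). They use a fixed level to reach a prescribed accuracy, assuming that one change of variables makes the whole problem convex. Lemma 3.1 below is related to their construction of a Slater point. What we believe to be new is the rule for the levels and the resulting convergence theory, in which a Łojasiewicz inequality for the maximum of excess cost and constraint violation replaces both convexity and regularity.

Throughout, $|\cdot|$ is the Euclidean norm, a prime denotes transposition, and $d(x,S)$ is the distance from $x$ to $S$. We write $\underline c=\min\{1,c\}$ and $\overline c=\max\{1,c\}$.

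## 2. Convergence Analysis

Let $x^*$ be a local minimum of (1), and let $f^*=f(x^*)$. Fix a closed box $B$ centered at $x^*$, with nonempty interior, such that $x^*$ minimizes $f$ over the feasible points of $U=X\cap B$. The following is assumed throughout.

**Assumption 2.1.** The functions $f,h,g$ are continuous on $U$.

Put $F_0=f-f^*$, and define

$$H(x)=\max_{0\le j\le s}F_j(x),\qquad e_c(y)=\min_{x\in U}\{H(x)+(1/2c)|x-y|^2\}.$$

The function $H$, familiar from methods of centers, is used only in the analysis. It is nonnegative on $U$, and $S=\{x\in U\mid H(x)=0\}$ is the set of feasible points of $U$ with cost $f^*$. The *slope* of $H$ at $x\in U$ is

$$D(x)=\limsup_{z\to x,\ z\in U}\ \max\{H(x)-H(z),0\}/|x-z|.$$

**Assumption 2.2.** There are $p\in[1/2,1)$, $\kappa>0$, and $\bar\epsilon\in(0,1]$ such that

$$D(x)\ge\kappa H(x)^p,\qquad \forall x\in U \text{ with } 0<H(x)\le\bar\epsilon.$$

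We show in the Appendix that each of the following conditions implies Assumption 2.2.

**(A)** The restrictions of $f,h,g$ to $U$ are subanalytic. This is so if they are analytic near $U$ or semialgebraic.

**(B)** For some integer $N\ge2$ and some $\sigma_0>0$, the functions $f,h,g$ are of class $C^N$ near $U$, and $H(x)\ge\sigma_0|x-x^*|^N$ on $U$.

Condition (A) places no restriction on the local minimum. Condition (B), for a small box, covers every local minimum that can be certified by derivatives of order at most $N$. With $N=2$, it follows from the hypotheses of Ref. 1. These two facts are also verified in the Appendix.

For $\nu\in R^s$, $\nu\ge0$, and $|\nu|_1=\sum_j\nu_j$, the Lagrangian and dual function of (4) are

$$L(x,\nu)=f(x)+\sum_{j=1}^s\nu_jF_j(x)+\frac{1+|\nu|_1}{2c}|x-y_k|^2-\epsilon_k|\nu|_1,\qquad q(\nu)=\min_{x\in U}L(x,\nu).$$

If (1) is separable, an evaluation of $q$ consists of $n$ independent scalar minimizations.

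**Proposition 2.1.** Suppose that $F_j+(\rho/2)|\cdot|^2$ is convex on $U$ for $j=0,\dots,s$ and some $\rho\ge0$, as is the case for $C^2$ data. Let $c\rho<1$. Then, for every $\nu\ge0$, the function $L(\cdot,\nu)$ is strongly convex on $U$, with a unique minimizer $x(\nu)$, and $q$ is differentiable at $\nu$. If $e_c(y_k)<\epsilon_k$, then (4) has no duality gap, $q$ attains its maximum, and $x(\nu)$ is the unique solution of (4) for every maximizer $\nu$.

The next three propositions hold for every $c>0$, with $x_k$ any global solution of (4). Each shows that $e_c(y_k)<\epsilon_k$ for all $k$. Thus Proposition 2.1 applies at every iteration when $c\rho<1$. We begin with a family of rules containing (5):

$$\epsilon_{k+1}=\epsilon_k-\max\big\{\underline c\,\psi(\epsilon_k)^2,\ (\delta/4c)|x_k-y_k|^2\big\}. \tag{6}$$

**Proposition 2.2.** Let Assumption 2.2 hold, and let $e_c(y_0)<\epsilon_0\le\bar\epsilon$. Put $\gamma=(\delta/4)\min\{1,\kappa\}$. Let $\psi$ be positive and nondecreasing on $(0,\epsilon_0]$, with

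$$\psi(t)\le\gamma t^p,\qquad \Psi(t):=\int_0^t d\tau/\psi(\tau)<\infty .$$

Then the method (3), (4), (6) is well defined and has the following properties.

(i) The levels decrease to zero, $e_c(y_k)<\epsilon_k$, and

$$H(x_k)+(1/2c)|x_k-y_k|^2\le\epsilon_k. \tag{7}$$

(ii) The sequences $\{x_k\}$ and $\{y_k\}$ converge to a common limit $x_\infty\in S$, and

$$\max\{|x_k-x_\infty|,\ |y_k-x_\infty|\}\le4(\overline c/\delta)^{1/2}\,\Psi(\epsilon_k). \tag{8}$$

(iii) For $\psi(t)=\gamma t^p$, the convergence is R-linear if $p=1/2$. If $p>1/2$, then

$$\epsilon_k=O(k^{-1/(2p-1)}),\qquad |x_k-x_\infty|=O(k^{-(1-p)/(2p-1)}).$$

**Proposition 2.3.** Let (A) or (B) hold, and fix $\delta\in(0,1]$. There is an $\epsilon^*\in(0,1)$, independent of $c$, with the following property. Let $c>0$ and $0<\epsilon_0\le\epsilon^*$, and suppose that

$$y_0\in U \text{ and } H(y_0)<\epsilon_0,\qquad\text{or}\qquad |y_0-x^*|^2<2c\epsilon_0. \tag{9}$$

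Then the method (3)–(5) is well defined, $e_c(y_k)<\epsilon_k$ for all $k$, and $\{x_k\}$, $\{y_k\}$ converge to a point $x_\infty\in S$. Moreover, for all $k$,

$$\max_{i,j}\{f(x_k)-f^*,\ |h_i(x_k)|,\ g_j(x_k)\}\le\frac{\epsilon_0}{1+\underline c\,\epsilon_0k},\qquad |x_k-y_0|\le\frac{4(\overline c/\delta)^{1/2}}{\log(1/\epsilon_0)}. \tag{10}$$

In particular, fix $c$ and let $\epsilon_0$ and $|y_0-x^*|$ be small enough, subject to (9). Then the constraint $x\in B$ is never active, and $x_\infty$ is a local minimum of (1) with cost $f^*$. If $S=\{x^*\}$, then $x_\infty=x^*$.

When $p=1/2$, geometric levels can be used and $c$ may vary.

**Proposition 2.4.** Let Assumption 2.2 hold with $p=1/2$ and $\kappa=2\sqrt\sigma$. Under (B) with $N=2$, any $\sigma\in(0,\sigma_0)$ qualifies. Use $c=c_k$ in (3) and (4), where $\{c_k\}$ is positive and nondecreasing. Put $\beta_k=|1-\alpha_k/c_k|$, and let $\epsilon_{k+1}=\theta_k\epsilon_k$, where

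$$\frac{1+2c_k\sigma\beta_k^2}{1+2c_k\sigma}<\theta_k\le\theta<1. \tag{11}$$

If $e_{c_0}(y_0)<\epsilon_0\le\bar\epsilon$, then, for all $k$, we have $e_{c_k}(y_k)<\epsilon_k$, inequality (7) holds with $c=c_k$, and

$$d(x_k,S)\le(\epsilon_k/\sigma)^{1/2}.$$

If $\{c_k\}$ is bounded, then $x_k$ and $y_k$ converge to a point of $S$ with error $O(\theta^{k/2})$. If $\alpha_k=c_k\to\infty$, the choice $\theta_k=1/(1+c_k\sigma)$ makes $d(x_k,S)$ tend to zero R-superlinearly.

The two alternatives in (9) correspond to the two propositions of Ref. 1. The second describes a sphere that is arbitrarily large for large $c$. The first describes a neighborhood of $x^*$ in $X$ that does not depend on $c$. In Ref. 1, stronger convexification comes with a smaller region of convergence; *here the region does not shrink as $c\to0$.*

Some limitations should be stated. The results are local, and the threshold $\epsilon^*$ depends on the problem. The faster rates of Propositions 2.2(iii) and 2.4 require estimates of $p$ and $\kappa$. Our rates are R-rates, whereas those of Ref. 1 are Q-rates, and we offer no counterpart of its Newton iteration.

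## 3. Proofs of the Propositions

The first lemma compares (4) with a proximal step on the unknown function $H$.

**Lemma 3.1.** If $e_c(y_k)<\epsilon_k$, then some point of $U$ satisfies the $s$ inequalities of (4) strictly. Problem (4) has a solution, and every solution $x_k$ satisfies (7).

**Proof.** Let $\hat x$ attain $e_c(y_k)$. Then

$$F_j(\hat x)+(1/2c)|\hat x-y_k|^2\le e_c(y_k)<\epsilon_k,\qquad j=0,\dots,s. \tag{12}$$

The inequalities with $j\ge1$ give strict feasibility, and a solution exists by compactness. Its cost in (4) is at most that of $\hat x$. Hence $F_0(x_k)+(1/2c)|x_k-y_k|^2<\epsilon_k$. Together with the constraints of (4), this gives (7). □

**Proof of Proposition 2.1.** The cost and constraint functions of (4) are strongly convex with modulus $1/c-\rho$. So $L(\cdot,\nu)$ is strongly convex with at least this modulus, and $q$ is differentiable by Danskin's theorem. Lemma 3.1 supplies Slater's condition, which for a convex program with finite value excludes a duality gap and yields a dual solution (Ref. 15, Section 5.3). The solution of (4) minimizes $L(\cdot,\nu)$ for every dual solution $\nu$, and therefore equals $x(\nu)$. □

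The next lemma is a known consequence of slope inequalities (see Ref. 16). We include its short proof.

**Lemma 3.2.** Let Assumption 2.2 hold, $x\in U$, and $0\le t\le H(x)\le\bar\epsilon$. There is a $z\in U$ with

$$H(z)\le t,\qquad |z-x|\le\frac{H(x)^{1-p}-t^{1-p}}{\kappa(1-p)}.$$

For $t>0$, the last bound is at most $[H(x)-t]/(\kappa t^p)$.

**Proof.** Put $G=H^{1-p}/(1-p)$ and $\tau=t^{1-p}/(1-p)$. For $0<a<\kappa$, let $z$ minimize $\max\{G(\cdot),\tau\}+a|\cdot-x|$ over $U$. Comparison with $x$ gives $H(z)\le H(x)$ and $a|z-x|\le G(x)-\tau$.

Suppose that $H(z)>t$. Then $G(z)-G(w)\le a|z-w|$ for all $w\in U$ near $z$. Hence $H(z)^{-p}D(z)\le a<\kappa$, contrary to Assumption 2.2. Thus $H(z)\le t$. Now let $a\uparrow\kappa$ and take a limit point. The final assertion follows from the concavity of $t^{1-p}$. □

**Lemma 3.3.** Let Assumption 2.2 hold. Let $x\in U$ and $y,y^+\in R^n$ satisfy

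$$H(x)+(1/2c)|x-y|^2\le\epsilon\le\bar\epsilon,\qquad |x-y^+|\le\beta|x-y|,\qquad 0\le\beta<1.$$

Then, for every $\Delta\in(0,\epsilon)$,

$$e_c(y^+)\le\epsilon-(1-\beta^2)|x-y|^2/2c, \tag{13}$$

$$e_c(y^+)\le\epsilon-(1-\beta^2)\Delta+\frac{\Delta^2}{2c\kappa^2(\epsilon-\Delta)^{2p}}. \tag{14}$$

If $p=1/2$ and $\kappa=2\sqrt\sigma$, then also

$$e_c(y^+)\le\bar\theta\epsilon,\qquad \bar\theta=(1+2c\sigma\beta^2)/(1+2c\sigma). \tag{15}$$

**Proof.** Using $x$ in the definition of $e_c(y^+)$ gives (13). Put $u=H(x)$. Since $|x-y^+|\le\beta[2c(\epsilon-u)]^{1/2}$, every $z\in U$ satisfies

$$e_c(y^+)\le H(z)+\big[|z-x|/\sqrt{2c}+\beta\sqrt{\epsilon-u}\,\big]^2. \tag{16}$$

Let $t=\epsilon-\Delta$. If $u\le t$, then $z=x$ gives $e_c(y^+)\le\epsilon-(1-\beta^2)(\epsilon-u)$, which implies (14). If $u>t$, Lemma 3.2 provides $z$ with $H(z)\le t$ and $|z-x|\le(u-t)/(\kappa t^p)$. By the Cauchy–Schwarz inequality, the square in (16) is at most

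$$\Big[\frac{u-t}{2c\kappa^2t^{2p}}+\beta^2\Big]\big[(u-t)+(\epsilon-u)\big]\le\Big[\frac{\Delta}{2c\kappa^2t^{2p}}+\beta^2\Big]\Delta .$$

This proves (14).

For (15), apply Lemma 3.2 with $t=\bar\theta^2u$. It gives $|z-x|\le(1-\bar\theta)(u/\sigma)^{1/2}$. The square in (16) is then at most

$$\Big[\frac{1-\bar\theta}{2c\sigma}+\beta^2\Big]\big[(1-\bar\theta)u+(\epsilon-u)\big]=\bar\theta(\epsilon-\bar\theta u),$$

because the first bracket equals $\bar\theta$. Adding $H(z)\le\bar\theta^2u$ yields (15). □

**Proof of Proposition 2.2.** (i) Suppose that $e_c(y_k)<\epsilon_k\le\epsilon_0$. Lemma 3.1 gives (7). By (3), Lemma 3.3 applies to $x_k,y_k,y_{k+1}$ with $\beta=1-\delta$, and $1-\beta^2\ge\delta$. Choose $\Delta=4\underline c\,\psi(\epsilon_k)^2/\delta$. The bound on $\psi$ gives

$$\Delta\le(\delta/4)\,\underline c\,\min\{1,\kappa\}^2\epsilon_k^{2p}\le\epsilon_k/4 .$$

Hence $(\epsilon_k-\Delta)^{2p}\ge\epsilon_k^{2p}/2$, and the last term of (14) is at most $\delta\Delta/4$. Inequalities (13) and (14) therefore imply

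$$e_c(y_{k+1})\le\epsilon_k-\max\big\{2\underline c\,\psi(\epsilon_k)^2,\ (\delta/2c)|x_k-y_k|^2\big\}.$$

In view of (6), this reads

$$0\le e_c(y_{k+1})\le\epsilon_{k+1}-(\epsilon_k-\epsilon_{k+1})<\epsilon_{k+1}, \tag{17}$$

which completes the induction. If the levels had a positive limit $\ell$, each step would reduce them by at least $\underline c\,\psi(\ell)^2$. So they tend to zero.

(ii) We use Łojasiewicz's summation argument, applied to the levels. The maximum in (6) is at least the geometric mean of its two terms, so

$$\epsilon_k-\epsilon_{k+1}\ge\tfrac12(\delta/\overline c)^{1/2}\,\psi(\epsilon_k)\,|x_k-y_k| .$$

Since $\psi$ is nondecreasing, $(\epsilon_k-\epsilon_{k+1})/\psi(\epsilon_k)\le\Psi(\epsilon_k)-\Psi(\epsilon_{k+1})$. Summation gives

$$\sum_{i\ge k}|x_i-y_i|\le2(\overline c/\delta)^{1/2}\,\Psi(\epsilon_k). \tag{18}$$

By (3), $|y_{i+1}-y_i|\le2|x_i-y_i|$ and $|x_i-y_{i+1}|\le|x_i-y_i|$. Thus both sequences converge to one point $x_\infty\in U$, and (8) holds. By (7), $H(x_\infty)=0$.

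(iii) Here $\epsilon_{k+1}\le\epsilon_k-\underline c\gamma^2\epsilon_k^{2p}$, which gives geometric decrease if $p=1/2$. If $p>1/2$, the convexity of $t^{1-2p}$ gives

$$\epsilon_{k+1}^{1-2p}\ge\epsilon_k^{1-2p}+(2p-1)\,\underline c\gamma^2 .$$

The rates follow from (8) and $\Psi(t)=t^{1-p}/[\gamma(1-p)]$. □

**Proof of Proposition 2.3.** Assumption 2.2 holds by Proposition 5.1. Rule (5) is (6) with $\psi(t)=t\log^2(1/t)$. This function is nondecreasing for $t\le\exp(-2)$, and $\Psi(t)=1/\log(1/t)$. Since $p<1$, there is an $\epsilon^*\le\min\{\bar\epsilon,\exp(-2)\}$ such that $\psi(t)\le\gamma t^p$ on $(0,\epsilon^*]$. This number does not depend on $c$.

Either alternative in (9) implies $e_c(y_0)<\epsilon_0$, as one sees by testing with $x=y_0$ or $x=x^*$. Hence Proposition 2.2 applies. From $\psi(t)\ge t$ we obtain $\epsilon_{k+1}\le\epsilon_k-\underline c\,\epsilon_k^2$, and so $1/\epsilon_{k+1}\ge1/\epsilon_k+\underline c$. With (7), this proves the first estimate in (10). The second follows from (18), because $|x_k-y_0|\le2\sum_{i\le k}|x_i-y_i|$.

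For small $\epsilon_0$ and $|y_0-x^*|$, the second estimate places all $x_k$ and $x_\infty$ in the interior of $B$. A point of $S$ interior to $B$ is a local minimum of (1). □

**Proof of Proposition 2.4.** Suppose that $e_{c_k}(y_k)<\epsilon_k\le\bar\epsilon$. Lemma 3.1 gives (7). Since $e_c$ is nonincreasing in $c$, (15) and (11) give

$$e_{c_{k+1}}(y_{k+1})\le e_{c_k}(y_{k+1})<\theta_k\epsilon_k=\epsilon_{k+1}.$$

The bound on $d(x_k,S)$ is Lemma 3.2 with $t=0$. If $\{c_k\}$ is bounded, (7) gives $|x_k-y_k|\le(2c_k\epsilon_k)^{1/2}=O(\theta^{k/2})$, and we sum as before. In the last case, $\beta_k=0$, so (11) holds and $\theta_k\to0$. The assertion concerning (B) follows from Proposition 5.1(ii). □

## 4. Computational Aspects and Examples

**Inexact Minimization.** The convergence proofs use nothing about $x_k$ beyond $x_k\in U$ and (7). We show that such a point can be found with few evaluations of a dual function. Consider Proposition 2.3 with $C^2$ data, $s\ge1$, and $c\rho<1$, and put $\eta=\underline c\,\psi(\epsilon_k)^2/2$. By (17),

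$$e_c(y_k)\le\epsilon_k-2\eta,\qquad k\ge1.$$

This also holds for $k=0$ if $y_0\in U$ and $H(y_0)\le\epsilon_0/2$, which we assume.

Consider (4) with the level $\epsilon_k-\eta$, and let $\bar x$, $\varphi$, and $q$ be its solution, optimal value, and dual function. Let $M$ bound the absolute values and Lipschitz constants on $U$ of its cost and constraint functions. Since $\{y_k\}$ stays bounded, $M$ can be taken independent of $k$. The point $\hat x$ of (12) shows that $\varphi\le f^*+\epsilon_k-2\eta$. Hence every $x\in U$ with $|x-\bar x|\le\eta/M$ satisfies (7).

The point $\hat x$ also satisfies the constraints with margin $\eta$, so every dual solution has $|\nu|_1\le2M/\eta$. Strong convexity gives

$$\tfrac12(1/c-\rho)\,|x(\nu)-\bar x|^2\le L(\bar x,\nu)-q(\nu)\le\varphi-q(\nu),\qquad\forall\nu\ge0 .$$

It therefore suffices to maximize $q$ to within $(1/c-\rho)\eta^2/2M^2$ over the simplex $\{\nu\ge0,\ |\nu|_1\le2M/\eta\}$. On this simplex, $q$ varies by $O(1/\eta)$.

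The ellipsoid method maximizes a concave function over a simplex in $R^s$ to relative accuracy $\zeta$ with $O(s^2\log(s/\zeta))$ evaluations of the function and its gradient (Ref. 17). Here $\zeta$ is of order $\eta^3$, and $\eta\ge\underline c\,\epsilon_k^2/2$. Also, $\epsilon_{k+1}\ge\epsilon_k/2$ by (17). Thus *a point with $H(x_k)\le\epsilon$ is reached after $O(\epsilon^{-1}\log(1/\epsilon))$ minimizations of a strongly convex Lagrangian*, each of which decomposes if (1) is separable. The constant depends on the problem and on the parameters of the method.

**Example 4.1.** The procedure (2) can fail for every $c$. Consider the separable problem

$$\text{minimize } \xi_1+2\xi_2,\qquad\text{subject to } \xi_1^2-\xi_2^2=0,\quad \xi_2\ge0,$$

with $X=\{\xi_2\ge0\}$ and $U=[-b,b]\times[0,b]$. Its unique solution is $x^*=0$, where no Lagrange multiplier exists. For $y_k=0$, problem (2) has optimal value zero, and its dual function is

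$$\min_{|\xi_1|\le b}\{\xi_1+(1/2c+\lambda)\xi_1^2\}+\min_{0\le\xi_2\le b}\{2\xi_2+(1/2c-\lambda)\xi_2^2\}.$$

This is continuous and negative, and it tends to $-\infty$ as $|\lambda|\to\infty$. So there is a duality gap for all $c>0$ and $b>0$.

On the other hand, if $|\xi_1|\le3\xi_2/2$, then $f(x)\ge|x|/4$. Otherwise, $|h(x)|\ge5|x|^2/13$. Hence (B) holds with $N=2$ and $\sigma_0=1/4$ when $b\le1/2$. Propositions 2.1 and 2.4 give R-linear convergence with no duality gap for every $c<1/2$.

**Example 4.2.** For $\alpha_k=c_k$, the lower bound in (11) cannot be reduced. Consider

$$\text{minimize } -\xi,\qquad\text{subject to } \sigma\xi^2\le0,$$

with $U=[-1,1]$. Assumption 2.2 holds with $p=1/2$, $\kappa=2\sqrt\sigma$, and small $\bar\epsilon$. Take $y_0=(\epsilon_0/\sigma)^{1/2}$, so that $e_c(y_0)=\epsilon_0/(1+2c\sigma)$. The largest feasible point of (4) is $y_0$, and the cost of (4) decreases up to that point. Thus $x_0=y_1=y_0$. With the same $c$, the next subproblem is infeasible whenever $\epsilon_1<\epsilon_0/(1+2c\sigma)$.

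**Example 4.3.** The exponents in Proposition 2.2(iii) and in (10) cannot be improved in general. Let $f(\xi)=\xi^N$, with $N\ge4$ even, $s=0$, $\alpha_k=c$, and $y_0>0$ small. Then $y_{k+1}=x_k$ and

$$y_k=y_{k+1}+Nc\,y_{k+1}^{N-1}.$$

It follows that $y_k\downarrow0$ and $y_{k+1}^{2-N}-y_k^{2-N}\to N(N-2)c$. So $f(x_k)$ is of exact order $k^{-N/(N-2)}$, which is the rate of Proposition 2.2(iii) for $p=1-1/N$. Since $N$ is arbitrary, no bound $O(k^{-a})$ with $a>1$ holds for this method on all analytic problems.

## 5. Appendix: The Slope Inequality

Part (i) below is an application of the nonsmooth Łojasiewicz inequality. Part (ii) uses the classical device of curve selection for Taylor polynomials. For $N=2$, results of this type are known for broad classes of functions (Ref. 18).

**Proposition 5.1.** (i) Condition (A) implies Assumption 2.2.

(ii) Condition (B) implies Assumption 2.2 with $p=1-1/N$, any $\kappa\in(0,N\sigma_0^{1/N})$, and some $\bar\epsilon$.

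**Proof.** (i) Let $\hat H$ equal $H$ on $U$ and $+\infty$ elsewhere. It is subanalytic and continuous on its closed domain, and every point of $S$ minimizes it. For such a function, Theorem 3.1 of Ref. 19 states that each critical point $a$ has a neighborhood on which

$$d(0,\partial\hat H(x))\ge\kappa_a|\hat H(x)-\hat H(a)|^{p_a}\qquad\text{whenever } x\in U,\ \hat H(x)\ne\hat H(a),$$

for some $\kappa_a>0$ and $p_a\in[0,1)$. Here $\partial$ is the limiting subdifferential.

Finitely many of these neighborhoods cover $S$. By compactness, they cover $\{x\in U\mid H(x)\le\bar\epsilon\}$ for some $\bar\epsilon\in(0,1]$. Let $\kappa$ be the least of the $\kappa_a$, and let $p$ be the greatest of $1/2$ and the $p_a$.

It remains to note that $D(x)\ge d(0,\partial\hat H(x))$. Indeed, if $D(x)<b<\infty$, then $x$ locally minimizes $\hat H+b|\cdot-x|$. The subdifferential sum rule then gives an element of $\partial\hat H(x)$ of norm at most $b$.

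(ii) Take $x^*=0$. If the assertion fails, there are points $x_i\in U$ with $0<H(x_i)\to0$ and $D(x_i)<\kappa H(x_i)^p$. By (B), $x_i\to0$. Passing to a subsequence, we may assume that $J=\{j\mid F_j(x_i)=H(x_i)\}$ is independent of $i$, and that all $x_i$ lie in the relative interior of one face of the polytope $U$. This face contains $0$; let $V$ be its linear span. Taking directional derivatives of $H$ within the face gives

$$\max_{j\in J}\nabla F_j(x_i)'w\ge-\kappa H(x_i)^p|w|,\qquad\forall w\in V .$$

Let $T_j$ be the Taylor polynomial of $F_j$ of order $N$ at $0$. Let $Z$ be the set of $(x,u,\eta)\in V\times R\times R$ such that $x\ne0$ and

$$u\ge\sigma_0|x|^N,\qquad |T_j(x)-u|\le\eta|x|^N,\quad\forall j\in J, \tag{19}$$

$$\max_{j\in J}\nabla T_j(x)'w\ge-(\kappa u^p+\eta|x|^{N-1})|w|,\qquad\forall w\in V. \tag{20}$$

This set is semialgebraic by the Tarski–Seidenberg theorem. Since $F_j-T_j=o(|x|^N)$ and $\nabla F_j-\nabla T_j=o(|x|^{N-1})$, we have $(x_i,H(x_i),\eta_i)\in Z$ for some $\eta_i\to0$. So the origin is in the closure of $Z$. The curve selection lemma (Ref. 20, Proposition 8.1.13) provides a curve $(x(t),u(t),\eta(t))$, analytic near $t=0$, which vanishes at $t=0$ and lies in $Z$ for small $t>0$.

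Write $x(t)=at^l+O(t^{l+1})$, with $a\ne0$ and $l\ge1$. By (19), the analytic function $T_j(x(t))-u(t)$ is $o(t^{lN})$, so its derivative is $o(t^{lN-1})$. Thus

$$\dot u=\nabla T_j(x)'\dot x+o(t^{lN-1}),\qquad\forall j\in J .$$

Taking $w=-\dot x$ in (20), we obtain

$$\dot u\le\kappa u^p|\dot x|+o(t^{lN-1}).$$

By (19), $u^p|\dot x|$ is at least a positive multiple of $t^{lN-1}$. Hence the derivative of $u^{1/N}$ is at most $[\kappa/N+o(1)]|\dot x|$. Integration gives

$$u(t)^{1/N}\le[\kappa/N+o(1)]\,|a|t^l .$$

This contradicts $u\ge\sigma_0|x|^N$, because $\kappa/N<\sigma_0^{1/N}$. □

We close with the two facts about (B) quoted in Section 2. Again let $x^*=0$. If the data are $C^N$ and (B) fails for every box and every $\sigma_0$, there are nonzero $x_i\in X$ with

$$x_i\to0,\qquad H(x_i)=o(|x_i|^N). \tag{21}$$

First, the derivatives of order at most $N$ then cannot certify a local minimum. We may assume that $|x_{i+1}|\le|x_i|/4$. Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. If $a_i=o(|x_i|^N)$, then $\sum_ia_i\chi(4(x-x_i)/|x_i|)$ is of class $C^N$, its derivatives up to order $N$ vanish at $0$, and it equals $a_i$ at $x_i$. Add such a function to each component of $h$, with $a_i$ equal to minus the value of that component at $x_i$. Add one to $f$ and to each component of $g$, with $a_i=-H(x_i)-|x_i|^{N+1}$. The new problem has the same derivatives at $0$ up to order $N$, but each $x_i$ is feasible with cost below $f^*$.

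Second, let $N=2$ and $X=R^n$, and suppose that the hypotheses of Ref. 1 hold with multipliers $\lambda^*,\mu^*$. If (21) held, a limit point $w$ of $x_i/|x_i|$ would satisfy $\nabla f(0)'w\le0$, $\nabla h(0)'w=0$, and $\nabla g_j(0)'w\le0$ for all active $j$. Strict complementarity turns the last inequalities into equalities. Second-order sufficiency then makes

$$f(x_i)-f^*+\lambda^{*\prime}h(x_i)+\mu^{*\prime}g(x_i)$$

at least a positive multiple of $|x_i|^2$ along a subsequence. But this quantity is at most $(1+|\lambda^*|_1+|\mu^*|_1)H(x_i)=o(|x_i|^2)$. Hence (B) holds with $N=2$ for a sufficiently small box.

## References

1. BERTSEKAS, D. P., *Convexification Procedures and Decomposition Methods for Nonconvex Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 29, pp. 169–197, 1979.
2. PENNANEN, T., *Local Convergence of the Proximal Point Algorithm and Multiplier Methods without Monotonicity*, Mathematics of Operations Research, Vol. 27, pp. 170–191, 2002.
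3. ROCKAFELLAR, R. T., *Progressive Decoupling of Linkages in Optimization and Variational Inequalities with Elicitable Convexity or Monotonicity*, Set-Valued and Variational Analysis, Vol. 27, pp. 863–893, 2019.
4. FERNÁNDEZ, D., and SOLODOV, M. V., *Local Convergence of Exact and Inexact Augmented Lagrangian Methods under the Second-Order Sufficient Optimality Condition*, SIAM Journal on Optimization, Vol. 22, pp. 384–407, 2012.
5. ANITESCU, M., *On Using the Elastic Mode in Nonlinear Programming Approaches to Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 15, pp. 1203–1236, 2005.
6. ATTOUCH, H., and BOLTE, J., *On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features*, Mathematical Programming, Vol. 116, pp. 5–16, 2009.
7. ATTOUCH, H., BOLTE, J., and SVAITER, B. F., *Convergence of Descent Methods for Semi-Algebraic and Tame Problems*, Mathematical Programming, Vol. 137, pp. 91–129, 2013.
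8. BOLTE, J., and PAUWELS, E., *Majorization-Minimization Procedures and Convergence of SQP Methods for Semi-Algebraic and Tame Programs*, Mathematics of Operations Research, Vol. 41, pp. 442–465, 2016.
9. XU, J., LI, G., and PONG, T. K., *Kurdyka-Łojasiewicz-Based Convergence Analysis with Approximate Weakly Convex Subdifferentials: Bundle, Quadratic Penalty, and Moving Balls Approximation Methods*, arXiv:2610.26263, 2026.
10. BOLTE, J., HOCHART, A., and PAUWELS, E., *Qualification Conditions in Semi-Algebraic Programming*, SIAM Journal on Optimization, Vol. 28, pp. 1867–1891, 2018.
11. MA, R., LIN, Q., and YANG, T., *Quadratically Regularized Subgradient Methods for Weakly Convex Optimization with Weakly Convex Constraints*, Proceedings of the 37th International Conference on Machine Learning, 2020.
12. BOOB, D., DENG, Q., and LAN, G., *Stochastic First-Order Methods for Convex and Nonconvex Functional Constrained Optimization*, Mathematical Programming, Vol. 197, pp. 215–279, 2023.
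13. JIA, Z., and GRIMMER, B., *First-Order Methods for Nonsmooth Nonconvex Functional Constrained Optimization with or without Slater Points*, arXiv:2212.00927, 2022.
14. FATKHULLIN, I., HE, N., LAN, G., and WOLF, F., *Global Solutions to Non-Convex Functional Constrained Problems with Hidden Convexity*, arXiv:2511.10626, 2025.
15. BERTSEKAS, D. P., *Nonlinear Programming*, 2nd Edition, Athena Scientific, Belmont, Massachusetts, 1999.
16. BOLTE, J., DANIILIDIS, A., LEY, O., and MAZET, L., *Characterizations of Łojasiewicz Inequalities: Subgradient Flows, Talweg, Convexity*, Transactions of the American Mathematical Society, Vol. 362, pp. 3319–3363, 2010.
17. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, New York, 1983.
18. CHIEU, N. H., HIEN, L. V., NGHIA, T. T. A., and TUAN, H. A., *Quadratic Growth and Strong Metric Subregularity of the Subdifferential via Subgradient Graphical Derivative*, SIAM Journal on Optimization, Vol. 31, pp. 545–568, 2021.
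19. BOLTE, J., DANIILIDIS, A., and LEWIS, A., *The Łojasiewicz Inequality for Nonsmooth Subanalytic Functions with Applications to Subgradient Dynamical Systems*, SIAM Journal on Optimization, Vol. 17, pp. 1205–1223, 2007.
20. BOCHNAK, J., COSTE, M., and ROY, M.-F., *Real Algebraic Geometry*, Springer, Berlin, Germany, 1998.
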